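# A nonlocal Painlevé II equation gives the lower tail of the KPZ equation to exponential accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that at every time $t>0$ the one-point law of the Kardar–Parisi–Zhang (KPZ) equation with narrow wedge initial condition is determined by one positive solution of a scalar, nonlocal Painlevé II equation. This equation obeys a maximum principle. We use it to expand the lower tail of the height density and of the distribution function to all orders, uniformly for $t\ge t_0>0$. The known large deviation rate function is the first term, and the others come from an explicit recursion. The underlying series diverges factorially. For heights $H\le -Ct^{1/3}$, a suitable truncation gives the density and the tail probability with *relative* error $\exp(-c\min\{|H|,|H|^{3/2}t^{-1/2}\})$, where $c,C$ depend only on $t_0$. On the large deviation scale $H=zt$, with $z<0$ fixed, this error is exponentially small in $t$.

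---

The KPZ equation [1] is the basic continuum model of a randomly growing interface. In the units of [2] it reads
$$\partial_th=\partial_x^2h+(\partial_xh)^2+\xi,\qquad \mathbb E[\xi(t,x)\xi(t',x')]=2\delta(t-t')\delta(x-x').$$
We consider the Hopf–Cole solution with narrow wedge initial condition. Put $\mathcal H(t)=h(t,0)+t/12$, and let $P(H,t)$ be its probability density. As $t\to\infty$, $\mathcal H(t)/t^{1/3}$ converges to the Tracy–Widom law $F_2$ [3,4].

Heights $H=zt$ with $z<0$ have probability $\exp(-t^2\Phi_-(z)+o(t^2))$, where
$$\Phi_-(z)=\frac{4}{15\pi^6}\big((1-\pi^2z)^{5/2}-1\big)+\frac{2z}{3\pi^4}-\frac{z^2}{2\pi^2}.$$
Sasorov, Meerson and Prolhac [5] predicted this function. Corwin, Ghosal, Krajenbrink, Le Doussal and Tsai [2] derived it from a Coulomb gas and gave tail bounds for $t\ge t_0$, proved in [6]. Tsai [7] proved the large deviation principle.

Finer results concern $Q(s)=\mathbb E\exp(-e^{\mathcal H(t)+t^{1/3}s})$. Le Doussal [8] predicted the form of its expansion. Riemann–Hilbert analysis [9,10,11] culminated in the theorem of Charlier, Claeys and Ruzza [11], which gives $\log Q$ up to $O(1)$ uniformly for $t\ge t_0$. The bounds deduced there for $\log\mathbb P(\mathcal H(t)\le zt)$ have error $O(t\log t)$ [11, Remark 2.3].

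This paper (i) replaces the asymptotic electrostatic problem of [2] by a scalar equation that is exact at every time, (ii) obtains from it all corrections to the rate function, with matching upper and lower bounds on their factorial growth, and (iii) determines the density itself with exponentially small relative error.

Write $\tau=t^{1/3}$, $\varepsilon=\pi/\tau$, $a(x)=\mathrm{Ai}(-x)$ and $\sigma(r)=(1+e^{-r})^{-1}$. We start from the exact formula [3,12] (see also [11, (1.10), (2.3)])
$$Q(s)=\det(1-K)_{L^2(-\infty,s)},\qquad K(x,x')=\int_{\mathbb R}\sigma(\tau r)\,a(x-r)\,a(x'-r)\,dr. \tag{1}$$
All proofs are in the Supplementary Material.

**A scalar equation for the one-point law.** Define
$$\mathcal TF(s)=F(s)+\int_0^\infty\big(2F(s)-F(s+y)-F(s-y)\big)J(y)\,dy,\qquad J(y)=\frac{\tau}{4\sinh^2(\tau y/2)}.$$

**Theorem 1.** *For every $t>0$, the equation*
$$q''=-sq+2q\,\mathcal T(q^2)+\varepsilon^2q^5 \tag{2}$$
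*has exactly one positive $C^2$ solution on $\mathbb R$ such that $q(s)\sim\mathrm{Ai}(-s)$ as $s\to-\infty$ and $q(s)^2=O(s)$ as $s\to+\infty$. For all real $s$,*
$$L(s):=\log Q(s)=-\frac1\tau\int_{\mathbb R}\log\big(1+e^{\tau(s-r)}\big)\,q(r)^2\,dr. \tag{3}$$

At $\varepsilon=0$ we set $J=0$. Then (2) is Painlevé II, and the limit of (3) is the formula of Tracy and Widom [13]. The integro-differential equation of [3] couples a continuum of unknown functions, whereas (2) has only one. Since $J>0$, it can be studied with barriers.

The reason for (2) is that the continuations of the kernel (1) to $s+i\varepsilon$ and $s-i\varepsilon$ differ by an operator of rank one. The principal-value kernel that appears there, and its rank-one perturbation, already occur in the formulas of [3,4]. Equation (2) has the form of a stationary intermediate nonlinear Schrödinger equation [14] with a linear potential. A formal power series equation of the same type, without the term $q''$, governs Masur–Veech volumes [15, Eq. (62)].

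**The rate function and its corrections.** For $s>0$ put
$$w=\sqrt{1+\varepsilon^2s},\qquad p=\frac{s}{1+w},\qquad \Lambda=\frac{s^{3/2}}{w}.$$
Dropping $q''$ and $J$ from (2) leaves $2q^2+\varepsilon^2q^4=s$, so that $q^2=p$. At $s=-z\tau^2$, the number $2p/\tau^2$ is the edge of the optimal charge density in [2]. The large parameter of the expansion is $\Lambda$.

Define $\mathsf b_k,\mathsf c_k>0$ by $x\cot x=1-\sum_{k\ge1}\mathsf b_kx^{2k}$ and $x/\sin x=\sum_{k\ge0}\mathsf c_kx^{2k}$. Start from $\eta_0=-p$ and $V_0=-(\sqrt p)''/\sqrt p$. For $g\ge1$ define successively
$$\begin{aligned}
2w\,\eta_g&=V_{g-1}+\varepsilon^2\sum_{j=1}^{g-1}\eta_j\eta_{g-j}+2\sum_{k=1}^{g}\mathsf b_k\varepsilon^{2k}\eta_{g-k}^{(2k)},\\
2\beta_g&=\eta_g+\frac1p\sum_{j=1}^{g-1}\beta_j\beta_{g-j},\\
V_g&=p^{-1/2}\big(p^{-1/2}\beta_g\big)''+\frac1p\sum_{j=1}^{g}\beta_jV_{g-j}.
\end{aligned} \tag{4}$$
The terms of the expansion are
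$$L_0=-t^2\Phi_-(-s/\tau^2),\qquad L_1=\zeta'(-1)+\frac1{24}\log\frac2w-\frac18\log(2p)-\frac{w-1}6,$$
$$L_g(s)=\int_0^\infty y\sum_{k=0}^g\mathsf c_k\varepsilon^{2k}\eta_{g-k}^{(2k)}(s+y)\,dy\qquad(g\ge2),$$
where $\zeta$ is the Riemann zeta function. Let $L^{[N]}=L_0+\dots+L_N$. Up to a constant, $L^{[1]}$ is the approximation of [11].

**Theorem 2.** *For every $t_0>0$ there are $c,C,s_0>0$ such that, for all $t\ge t_0$, $s\ge s_0$ and integers $1\le N\le c\Lambda$,*
$$|\log Q(s)-L^{[N]}(s)|\le w\,(CN/\Lambda)^{2N}. \tag{5}$$
*For the same $t,s$ and all $g\ge2$,*
$$w\,(cg/\Lambda)^{2g-2}\le L_g(s)\le w\,(Cg/\Lambda)^{2g-2}. \tag{6}$$

By (6), the series diverges and its least term has size $e^{-\Theta(\Lambda)}$. By (5), an accuracy of this order is attained.

**The density at intermediate and long times.** Put
$$n=-L_0'(s)/\tau=\big(p^2+\tfrac23\varepsilon^2p^3\big)/\tau,\qquad \nu=1+n.$$
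For given $s$ and $N$, define the numbers $e_k$ by
$$\exp\big(L^{[N]}(s+\omega/\tau)-L^{[N]}(s)+n\omega\big)=\sum_{k\ge0}e_k\omega^k.$$

**Theorem 3.** *For every $t_0>0$ there are $c,C,s_0>0$ with the following property. Let $t\ge t_0$ and $H\le-s_0t^{1/3}$. There is a unique $s\ge s_0$ with $H=\log\nu-\tau s$, and $\Lambda\asymp\min\{|H|,|H|^{3/2}t^{-1/2}\}$. For all integers $1\le N\le c\Lambda$,*
$$P(H,t)=(1+\mathcal E)\,e^{L^{[N]}(s)}\sum_{k=0}^{4N-1}e_k\,(-\partial_\mu)^k\frac{\nu^\mu}{\Gamma(\mu)}\bigg|_{\mu=n},\qquad|\mathcal E|\le w\Big(\frac{CN}\Lambda\Big)^{2N}. \tag{7}$$
*The same formula with $\Gamma(1+\mu)$ in place of $\Gamma(\mu)$ holds for $\mathbb P(\mathcal H(t)\le H)$. For $N=\lfloor c\Lambda\rfloor$, both relative errors are at most $e^{-c\Lambda}$.*

The optimal error is thus exponentially small in $|H|$ at fixed time, and in $t$ on the large deviation scale.

To see the first terms, keep only $k=0$ and $N=1$, which costs a factor $1+O(1/\Lambda)$ by Section D. Fix $z<0$ and put $m=t|\Phi_-'(z)|$. Then $\tau s=t|z|+\log\nu$ and $n=m+O(\log t)$. Taylor's and Stirling's formulas give
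$$P(zt,t)=\frac{e^{L_1(|z|t^{2/3})}}{\Gamma(m)}\exp\Big(-t^2\Phi_-(z)-\tfrac12\Phi_-''(z)\log^2m\Big)\Big(1+O\Big(\frac{\log^3t}t\Big)\Big).$$

**Summary and scope.** One comparison argument for (2) covers the cubic tail, the $5/2$ tail and the crossover between them. The results concern the narrow wedge on the full line. The expansions are not claimed to be uniform as $t\to0$, and the constant $c$ is not optimized. The constant $\zeta'(-1)+\frac1{24}\log2$ is taken from the Tracy–Widom tail [16]. A different stability argument, based on the KP equation, gives leading lower tails for the KPZ fixed point in [17].

---

# Supplementary Material

Let $\mathcal T_\ell$ be $\mathcal T$ with its integral restricted to $0<y<\ell$, and put
$$\mathcal N_\ell[F]=2\mathcal T_\ell F+\varepsilon^2F^2-(\sqrt F)''/\sqrt F,\qquad\mathcal N=\mathcal N_\infty.$$
With $\rho=q^2$, equation (2) reads $\mathcal N[\rho](s)=s$. The definition gives the following maximum principle for functions that are $C^2$ near $x$:
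$$F_1\le F_2\text{ on }(x-\ell,x+\ell),\quad F_1(x)=F_2(x)>0\quad\Longrightarrow\quad\mathcal N_\ell[F_1](x)\ge\mathcal N_\ell[F_2](x). \tag{8}$$

## A) Deriving the nonlocal equation

This section proves Theorem 1, except for uniqueness. Constants here may depend on $t$.

### A.1) Continuing the determinant

In any horizontal strip, $|\mathrm{Ai}(z)|\le Ce^{-\tau\operatorname{Re}z/4}$. Hence $K$ is entire. For bounded real $y$, the kernel $K_y(x,x')=K(x+iy,x'+iy)$ and each of its derivatives are $O(e^{\tau(x+x')/4})$. As an integral of rank-one operators, $K_y$ has trace norm $O(e^{\tau s/2})$ on $L^2(-\infty,s)$.

Translating to $L^2(-\infty,0)$ shows that $Q$ is entire, with $Q(s+iy)=\det(1-K_y)_{L^2(-\infty,s)}$. The same bounds hold for $\tau$ in a small complex disc. So $\log Q$ and its derivatives in $s$ and $\tau$ decay exponentially as $\operatorname{Re}s\to-\infty$ in horizontal strips.

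Shifting the contour in (1) gives
$$K_y(x,x')=\int_{\mathbb R}\sigma(\tau(r+iy))\,a(x-r)a(x'-r)\,dr\qquad(|y|<\varepsilon).$$
At $y=\pm\varepsilon$ a pole reaches the contour, and
$$K_{\pm\varepsilon}(x,x')=\mathrm{PV}\!\int_{\mathbb R}\frac{a(x-r)a(x'-r)}{1-e^{-\tau r}}\,dr\ \pm\ i\varepsilon\,a(x)a(x'). \tag{9}$$

The Airy transform $\hat f(r)=\int a(x-r)f(x)\,dx$ is unitary on $L^2(\mathbb R)$. It turns $D=\partial_x^2+x$ into multiplication by $r$. We extend functions on $(-\infty,s)$ by zero; their transforms are entire. For such $f,g$, (9) gives
$$\langle g,(1-K_\varepsilon)f\rangle=-\mathrm{PV}\!\int\frac{\overline{\hat g(r)}\hat f(r)}{e^{\tau r}-1}\,dr-i\varepsilon\,\overline{\hat g(0)}\hat f(0). \tag{10}$$

**Lemma 4.** *$Q$ has no zero in $|\operatorname{Im}s|\le\varepsilon$. For real $s$, let $f_s=(1-K_\varepsilon)^{-1}a$ on $(-\infty,s)$. Its boundary value $\psi(s)=f_s(s)$ is never zero.*

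*Proof.* On the real axis $Q>0$. For $0<y<\varepsilon$ we have $\operatorname{Im}\sigma(\tau(r+iy))>0$. Thus $\operatorname{Im}\langle f,K_yf\rangle>0$ for $f\ne0$, and $1-K_y$ is invertible.

Suppose $(1-K_\varepsilon)f=0$. The imaginary part of (10) with $g=f$ gives $\hat f(0)=0$. We can therefore define $g\in L^2(\mathbb R)$ by $\hat g=\hat f/r$. Then $Dg=f$, so $g''+xg=0$ on $(s,\infty)$. No nonzero solution of this equation is square integrable at $+\infty$, so $g$ is supported in $(-\infty,s]$. Now (10) gives
$$\int\frac{|\hat f(r)|^2}{r(e^{\tau r}-1)}\,dr=0.$$
The weight is positive, so $f=0$. Complex conjugation handles the lower half of the strip.

Next let $f=f_s$. Since $f=a+K_\varepsilon f$, it is smooth up to $s$ and decays exponentially at $-\infty$ with its derivatives. Suppose $f(s)=0$. Put $g=(Df)\mathbf 1_{(-\infty,s)}$ and $\gamma=-f'(s)$. Integration by parts gives
$$r\hat f(r)=\hat g(r)+\gamma\,a(s-r). \tag{11}$$
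Since $a(s-r)=O(|r|^{-1/4})$, it follows that $\hat f\in L^1$. The extension of $f$ by zero is continuous, so inversion gives $\int a(s-r)\hat f(r)\,dr=f(s)=0$. Hence $\langle g,f\rangle=\int r|\hat f|^2dr$.

Pair the equation $f-K_\varepsilon f=a$ with $g$, and add $\bar\gamma$ times its value at $s$. The right side becomes $\overline{\hat g(0)+\gamma a(s)}$, which vanishes by (11). On the left, the rank-one term of (9) vanishes for the same reason. We obtain
$$0=\int r|\hat f|^2dr-\int\frac{r|\hat f|^2}{1-e^{-\tau r}}\,dr=-\int\frac{r|\hat f|^2}{e^{\tau r}-1}\,dr.$$
Thus $f=0$, which contradicts $(1-K_\varepsilon)f=a$. ∎

### A.2) The equation on the boundary of the strip

By Lemma 4, $L=\log Q$ is analytic near the closed strip. Write $L(s+i\varepsilon)=A(s)+iB(s)$ for real $s$.

We use the classical Gelfand–Levitan computation, as in [18]. Let $R(s,\cdot)$ solve
$$R(s,x)=K_\varepsilon(s,x)+\int_{-\infty}^sR(s,x')K_\varepsilon(x',x)\,dx'.$$
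It is smooth, and it decays exponentially with its derivatives as $x\to-\infty$. The standard resolvent identities for a symmetric kernel give
$$R(s,s)=-L'(s+i\varepsilon),\qquad\psi(s)=a(s)+\int_{-\infty}^sR(s,x)a(x)\,dx,\qquad\frac d{ds}\int_{-\infty}^saf_s=\psi(s)^2.$$
Put $U=2\frac d{ds}R(s,s)$ and $\Box=D_s-D_x$. Since $\Box K_\varepsilon=0$, two integrations by parts yield
$$\Box R(s,x)=U(s)K_\varepsilon(s,x)+\int_{-\infty}^s\Box R(s,x')K_\varepsilon(x',x)\,dx'.$$
By uniqueness, $\Box R=UR$. Since $Da=0$, the same computation applied to $\psi$ gives $D\psi=U\psi$. That is,
$$\psi''=-(s+2A''+2iB'')\psi. \tag{12}$$

By (9) and the rank-one determinant formula,
$$e^{-2iB(s)}=\frac{Q(s-i\varepsilon)}{Q(s+i\varepsilon)}=1+2i\varepsilon\int_{-\infty}^saf_s. \tag{13}$$
Differentiating gives $(\psi e^{iB})^2=-B'/\varepsilon=:\rho$. This function is real, and it is nowhere zero by Lemma 4. As $s\to-\infty$ we have $\|K_\varepsilon\|\to0$, so (13) gives $\int_{-\infty}^s\rho\sim\int_{-\infty}^sa^2$. Hence $\rho>0$ everywhere.

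Put $q=\sqrt\rho$, so that $\psi=\pm qe^{-iB}$. Multiply (12) by $e^{iB}$ and take real parts:
$$q''=(-s-2A''+\varepsilon^2q^4)q. \tag{14}$$
At $-\infty$, this is Airy's equation with an integrable perturbation of the potential, and $q$ is square integrable. The Liouville–Green approximation gives $q\sim\text{const}\cdot a$. The constant is $1$ by the preceding asymptotics.

### A.3) Closing the equation

For $0<y<\varepsilon$,
$$-L(s+iy)=\int_0^1\operatorname{Tr}\big[K_y(1-\lambda K_y)^{-1}\big]\,d\lambda.$$
Indeed, both sides are continuous logarithms of $1/Q$ that vanish at $s=-\infty$. The right side has nonnegative imaginary part, because $\operatorname{Im}K_y\ge0$.

Thus $\phi(u)=-L(\tau^{-1}\log u)$ is analytic off $(-\infty,0]$ and preserves the upper half-plane. It is nonnegative on $(0,\infty)$, with $\phi(0+)=0$. Every such function has the form [19, Theorem 6.2]
$$\phi(u)=\gamma u+\int_{(0,\infty)}\frac u{u+v}\,\mathsf m(dv),$$
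with $\gamma\ge0$ and $\mathsf m$ a positive measure.

By [12], $Q(s)=\mathbb E\prod_i(1+e^{\tau(\mathbf a_i+s)})^{-1}$, where $\{\mathbf a_i\}$ is the Airy point process. Its density is $O(\sqrt{|r|})$ at $-\infty$, so Jensen's inequality gives $-L(s)=O(s^{5/2})$, the first cumulant bound of [2]. Hence $\gamma=0$.

Stieltjes inversion at $v=e^{\tau r}$ gives
$$\mathsf m(dv)=-\frac{B(r)}{\pi}\frac{dv}v=\Big(\int_{-\infty}^r\rho\Big)dr.$$
Fubini's theorem now proves (3). The formula extends analytically to $|\operatorname{Im}s|<\varepsilon$. Evaluating it at $2s$ also shows that $\int_{-\infty}^s\rho=O(s^{3/2})$ as $s\to\infty$.

Differentiating (3) twice gives
$$-L''(r)=\int_{\mathbb R}J_*(r-x)\rho(x)\,dx,\qquad J_*(x)=\frac\tau{4\cosh^2(\tau x/2)},\qquad|\operatorname{Im}r|<\varepsilon. \tag{15}$$
For $0\le y<\varepsilon$, the function $x\mapsto J_*(x+iy)$ has integral $1$ and even real part. Its modulus is at most $J(x)$, and it tends to $-J(x)$ as $y\uparrow\varepsilon$. Subtract $\rho(s)$ in (15), symmetrize, and apply dominated convergence. The result is $-A''=\mathcal T\rho$, which turns (14) into (2).

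It remains to bound $\rho$ pointwise. For $s\ge1$ let $\chi(x)=1-(x-s)^2$. Let $x$ maximize $\chi\rho$ on $[s-1,s+1]$, with maximum $M$, and put $d=\chi(x)/4$. Within distance $d$ of $x$ we have $\chi\ge2d$ and $\rho\le M/\chi$, with equality at $x$. Therefore $q''(x)/q(x)\le Cd^{-2}$.

Use $J(y)\le Cy^{-2}e^{-\tau y/2}$ in the integral defining $\mathcal T\rho(x)$. The part $y<d$ is at least $-CMd^{-2}$. The part $y>d$ is at least $-Cs^{3/2}d^{-2}$. So (2) gives $\varepsilon^2M^2\le C(M+s^{3/2})$, and $\rho(s)\le M=O(s)$.

## B) Details on solving the nonlocal equation

From now on $0\le\varepsilon\le\varepsilon_0=\pi t_0^{-1/3}$. Unless stated otherwise, constants and the meaning of "large" depend only on $t_0$.

In this section $\rho=q^2$, where $q$ is *any* solution in the class of Theorem 1. At $\varepsilon=0$ we use the Hastings–McLeod solution, which is positive and increasing, with $q\sim a$ at $-\infty$ and $q^2\sim s/2$ at $+\infty$ [20].

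For $s\ge1$,
$$w=1+\varepsilon^2p,\quad p'=\frac1{2w},\quad\frac s2\le wp\le s,\quad cs\le\Lambda\le\min\Big\{s^{3/2},\frac s\varepsilon\Big\},\quad ps^2\asymp w\Lambda^2.$$
The function $p/s$ is nonincreasing and $\Lambda/s$ is increasing. Each of $p,w,\Lambda$ changes by a bounded factor when $s$ is doubled.

We write $\delta_N=(CN/\Lambda)^{2N+2}$, where $C$ may increase from line to line. Since $e^{-x}\le(k/x)^k$, any fixed power of $s$ times $e^{-c\Lambda}$ is $O(\delta_N)$.

### B.1) Estimating the coefficients

Let $\mathcal P_m$ be the cone of polynomials in $1/w$ and $1/p$ of degree at most $m$, with nonnegative coefficients that may depend on $\varepsilon$. We have
$$-(1/w)'=\frac{\varepsilon^2}{2w^3}\le\frac1{sw},\qquad-(1/p)'=\frac1{2wp^2}\le\frac1{sp}.$$
So $F\in\mathcal P_m$ implies $-F'\in\mathcal P_{m+2}$ and $|F'|\le mF/s$. In particular $F$ is completely monotone, and Bernstein's theorem gives
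$$|F(r)|\le F(\operatorname{Re}r)\qquad(\operatorname{Re}r>0). \tag{16}$$

The first coefficients are
$$V_0=\frac{\varepsilon^2}{8w^3p}+\frac1{16w^2p^2},\qquad\eta_1=\frac{\varepsilon^4}{12w^4}+\frac{\varepsilon^2}{16w^4p}+\frac1{32w^3p^2}.$$
Also $\eta_0^{(2k)}\in\mathcal P_{4k-1}$ for $k\ge1$. Induction in (4) gives $\eta_g,\beta_g\in\mathcal P_{6g-1}$ and $V_g\in\mathcal P_{6g+4}$ for $g\ge1$. Hence
$$|\eta_g^{(k)}|\le\big(6(g+k)/s\big)^k|\eta_g|\qquad(g,k\ge0). \tag{17}$$

**Lemma 5.** *There is an absolute constant $C_0$ such that $0\le\eta_g\le p\,(C_0g/\Lambda)^{2g}$ for all $g\ge1$.*

*Proof.* Put $k_0=1$, $k_g=\beta_g/p$ and $v_g=s^2V_g$. Then $v_0\le1$ and $|\eta_g|\le2pk_g$. From (4) and the derivative bounds,
$$v_g\le Cg^2k_g+\sum_{j=1}^gk_jv_{g-j},$$
$$k_g\le\Lambda^{-2}v_{g-1}+2\sum_{j=1}^{g-1}k_jk_{g-j}+\sum_{j=1}^g(12g/\Lambda)^{2j}k_{g-j}.$$
Fix $G\ge1$ and put $X=(12G/\Lambda)^2$. By induction, for $1\le g\le G$ the numbers $k_gX^{-g}$ and $v_gG^{-2}X^{-g}$ are bounded by the Taylor coefficients of the solution $(\mathsf K,\mathsf V)$ of
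$$\mathsf V=1+C\mathsf K+\mathsf K\mathsf V,\qquad\mathsf K=z\mathsf V+2\mathsf K^2+\frac{z(1+\mathsf K)}{1-z},\qquad\mathsf K(0)=0.$$
This solution is analytic near $z=0$, by the implicit function theorem. Thus $k_G\le(CX)^G$. ∎

Direct differentiation for $g=0,1$, and the definition for $g\ge2$, give
$$L_g''=\sum_{k=0}^g\mathsf c_k\varepsilon^{2k}\eta_{g-k}^{(2k)}. \tag{18}$$
By Lemma 5 and (17), $0\le L_g''\le p(Cg/\Lambda)^{2g}$ for $g\ge1$. For $g\ge2$ we integrate from infinity, using the monotonicity of $p/s$ and $\Lambda/s$. This proves the upper bound in (6), together with
$$|L_g'|\le ps\,(Cg/\Lambda)^{2g}. \tag{19}$$
Inequality (19) also holds for $g=1$, since $-L_1'=\frac{\varepsilon^2}{12w}+\frac{\varepsilon^2}{48w^2}+\frac1{16wp}$.

For the lower bound, write $F\succeq G$ if $F-G$ lies in some $\mathcal P_m$. By (4), $\eta_g\succeq\eta_{g-1}''/(4wp)$ for $g\ge2$. Differentiating only the powers of $1/p$ gives
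$$\eta_g\succeq\frac p{32(wp)^{3g}}\prod_{j=2}^g\frac{(3j-4)(3j-3)}{16}.$$
If $w\le2$, this yields $L_g''\ge p(cg/\Lambda)^{2g}$. If $w\ge2$, the term $k=g$ of (18) yields the same bound, because it is at least $\varepsilon^{-2}w\,(cg\varepsilon^3/w^2)^{2g}$ and $\Lambda\asymp w^2/\varepsilon^3$. Integrating over $[s,2s]$ completes the proof of (6).

### B.2) First barriers

**Lemma 6.** *We have $\rho(s)\le C(1+s_+)$ for all $s$, and $\rho(s)\ge cp(s)$ for large $s$.*

*Proof.* Let $F(x)=1+2\varepsilon_0^2+(x-s)^2$. Since $\int_0^\infty y^2J=\varepsilon^2/3$, we have $\mathcal TF\ge F/2$. Also $(\sqrt F)''/\sqrt F\le1$. The ratio $\rho/F$ attains its maximum $\lambda$ at some $x$. By (8), $x\ge\lambda F(x)-1$. Hence $\lambda\le2+s_+$, which gives the upper bound.

Next let $F(x)=\cos^2(x-s)\mathbf 1_{\{|x-s|<\pi/2\}}$, and take the largest $\lambda$ with $\lambda F\le\rho$. At a contact point, (8) gives $s-\pi/2\le C\lambda+\varepsilon^2\lambda^2+1$. Hence $\rho(s)\ge\lambda\ge cp(s)$. ∎

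### B.3) Comparison with the truncated series

**Proposition 7.** *For large $S$ and $1\le N\le c\Lambda(S)$, the function $f=p-\sum_{g=1}^N\eta_g$ satisfies $|\rho(S)-f(S)|\le p(S)\delta_N$.*

*Proof.* Put $I=[S/2,3S/2]$ and $\ell=S/4$.

*Step 1: the residual.* Let $f_\lambda=p-\sum_{g=1}^N\lambda^g\eta_g$, with $\lambda$ complex and $|\lambda|\le\lambda_*=(\Lambda(S)/(C_1N))^2$. Take $C_1$ large, and then $c$ so small that $\lambda_*\ge1$. Lemma 5, (17) and $(g+k)^k\le k^ke^g$ give on $I$
$$|f_\lambda-p|\le p/2,\qquad|f_\lambda^{(k)}|\le p\,(Ck/S)^k\quad(k\ge1), \tag{20}$$
with $C$ independent of $C_1$. For $x\in I$ define
$$\mathcal R(\lambda)=2f_\lambda-2\sum_{k=1}^N\mathsf b_k\varepsilon^{2k}\lambda^kf_\lambda^{(2k)}+\varepsilon^2f_\lambda^2-\lambda\frac{(\sqrt{f_\lambda})''}{\sqrt{f_\lambda}}-x.$$
This function is analytic and bounded by $CS$ on the disc $|\lambda|\le\lambda_*$.

The last two lines of (4) say that, modulo $\lambda^{N+1}$,
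$$\sqrt{f_\lambda}=\sqrt p-p^{-1/2}\sum_{g\ge1}\lambda^g\beta_g,\qquad-\frac{(\sqrt{f_\lambda})''}{\sqrt{f_\lambda}}=\sum_{g\ge0}\lambda^gV_g.$$
The first line then says that $\mathcal R=O(\lambda^{N+1})$. By the Schwarz lemma, $|\mathcal R(1)|\le CS\lambda_*^{-N-1}\le S\delta_N$.

The expansion $J(y)=\tau\sum_{m\ge1}me^{-m\tau y}$ gives
$$\frac2{(2k)!}\int_0^\infty y^{2k}J(y)\,dy=\mathsf b_k\varepsilon^{2k}.$$
For $|x-S|\le S/4$, replace $f$ in $\mathcal T_\ell f(x)$ by its Taylor polynomial of degree $2N+1$. By (20), the remainder contributes $O(p\delta_N)$. At distance $y$ the polynomial is bounded by $Cpe^{CNy/S}\le Cpe^{\tau y/2}$, so extending its integral to infinity costs $O(pe^{-c\Lambda})$. By Lemma 6, cutting off $\mathcal T\rho$ also has an exponentially small cost. Thus
$$\mathcal N_\ell[f](x)=x+O(S\delta_N),\qquad\mathcal N_\ell[\rho](x)=x+O(S\delta_N)\qquad(|x-S|\le S/4). \tag{21}$$

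*Step 2: the barrier.* Put $v=\rho/f-1$. By Lemma 6, $1+v\ge c$ and $|v|\le M:=CS$ on $I$. Let $\kappa=c_1\Lambda(S)/S$ with $c_1$ small. For large $S$ we have $1/S\le\kappa\le\tau/2$. Define
$$\varphi(x)=M\frac{\cosh(\kappa(x-S))}{\cosh(\kappa S/4)}.$$
Choose a sign and let $m=\max_I(\pm v-\varphi)$. Suppose $m>0$, and let $x$ attain the maximum. Then $\varphi(x)<M$, so $|x-S|<S/4$.

Put $G=m+\varphi$ and $\mu=G(x)=|v(x)|$. The function $F=f(1\pm G)$ touches $\rho$ at $x$, from above for the plus sign and from below for the minus sign. For $j=0,1,2$ we have $|G^{(j)}(x+y)|\le\mu\kappa^je^{\kappa|y|}$. Together with (20) and $1\pm\mu\ge c$, this gives at $x$
$$\mathcal T_\ell(fG)=f\mu+O(p\varepsilon^2\kappa^2\mu),\qquad\frac{(\sqrt F)''}{\sqrt F}-\frac{(\sqrt f)''}{\sqrt f}=O(\kappa^2\mu).$$
Also $\pm(F^2-f^2)\ge\mu f^2$ at $x$. Therefore
$$\pm\big(\mathcal N_\ell[F]-\mathcal N_\ell[f]\big)(x)\ge\mu\big(2f+\varepsilon^2f^2-Cw\kappa^2\big)\ge\mu\big(x/4-Cc_1^2S\big)\ge\mu S/8.$$
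By (8) and (21), the left side is at most $S\delta_N$. Hence $m\le\mu=O(\delta_N)$.

Whether or not $m>0$, we conclude that $\pm v(S)\le m_++\varphi(S)=O(\delta_N)$. ∎

### B.4) Uniqueness

We use the sliding method [21]. Fix $t$ and $b>0$, and let $\rho_1,\rho_2$ come from two solutions.

At $+\infty$ both equal $p+O(s^{-3/2})$ by Proposition 7, while $p'\asymp s^{-1/2}$. At $-\infty$ both are asymptotic to $a^2$, and $a(x+b)/a(x)\to\infty$. Hence $\rho_1(x)<\rho_2(x+b')$ outside one compact set, for all $b'\ge b$. For large $b'$ the inequality holds everywhere.

If it failed for some $b'\ge b$, the graphs would touch at some $x$ for the largest such $b'$. Then (8) would give $x\ge x+b'$, which is false. Letting $b\downarrow0$ gives $\rho_1\le\rho_2$, and symmetry gives equality. This completes Theorem 1. ∎

## C) Details in deriving Eq. (5)

### C.1) Integrating the expansion

Let $r=s+iy$, with $s$ large and $|y|\le3\varepsilon/4$, and let $1\le N\le c\Lambda(s)$. In (15) we have $|J_*(r-x)|\le C\tau e^{-\tau|r-x|}$. By a contour shift, the odd moments of this kernel about $r$ vanish, and its moment of order $2k$ is $(2k)!\,\mathsf c_k\varepsilon^{2k}$.

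For $|x-s|\le s/4$, replace $\rho(x)$ by $f(x)$ using Proposition 7. Then replace $f$ by its Taylor polynomial of degree $2N+1$ at $r$. By (16), the derivative bounds in (20) hold at complex points. The remainder and the tails are estimated as in Step 1 above, giving
$$-L''(r)=\sum_{k=0}^N\mathsf c_k\varepsilon^{2k}f^{(2k)}(r)+O(p\delta_N).$$
Expand $f=-\sum_{g=0}^N\eta_g$. By Lemma 5 and (17), the terms with $g+k>N$ total $O(p\delta_N)$. So (18) gives $(L-L^{[N]})''(r)=O(p\delta_N)$.

Integrating twice along horizontal half-lines yields
$$L(r)=L^{[N]}(r)+\alpha_0(\varepsilon)+\alpha_1(\varepsilon)r+\Delta_N(r),\qquad|\Delta_N^{(j)}(r)|\le ps^{2-j}\delta_N\quad(j=0,1,2). \tag{22}$$
The constants $\alpha_0,\alpha_1$ do not depend on $N$, because $\Delta_N$ and the $L_g$ with $g\ge2$ vanish at infinity. Since $ps^2\delta_N\le w(CN/\Lambda)^{2N}$, it remains to show that $\alpha_0=\alpha_1=0$.

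At $\varepsilon=0$, let $\rho^0$ be the square of the Hastings–McLeod solution. By [13], $\log F_2(-s)=-\int(s-r)_+\rho^0(r)\,dr$, so (22) holds on the real axis with $L=\log F_2(-s)$. By [16],
$$\log F_2(-s)=-\frac{s^3}{12}-\frac18\log s+\frac{\log2}{24}+\zeta'(-1)+o(1).$$
Hence $\alpha_0(0)=\alpha_1(0)=0$.

### C.2) Time dependence of the integration constants

Set $\theta=t^{-1/2}$, $x=s\theta^{1/3}$ and $F(x,\theta)=L(s)+s^3/12$. Theorem 1.3 of [10] states that $u=F_{xx}$ solves the KdV equation
$$u_\theta+2uu_x+\tfrac16u_{xxx}=0.$$
It follows that
$$F_{x\theta}=-u^2-\tfrac16u_{xx},\qquad F_{\theta\theta}=\tfrac43u^3+\tfrac23uu_{xx}+\tfrac16u_x^2+\tfrac1{36}u_{xxxx}-\frac1{24\theta^2}. \tag{23}$$
Indeed, in each identity the two sides have the same $x$-derivative. Their difference tends to zero as $x\to-\infty$, by A.1.

Let $F_0=L_0+s^3/12$ and $F_1=L_1$. Here $w=\sqrt{1+\pi^2x\theta}$, and
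$$u_0:=F_{0,xx}=\frac{(w-1)^2}{2\pi^2\theta^2},\qquad u_1:=F_{1,xx}=\pi^4\theta^2\Big(\frac1{24w^3}+\frac1{12w^4}+O(w^{-5})\Big).$$
Let $x\to+\infty$, with $\theta$ in a compact subset of $(0,\infty)$. By (22) and Cauchy's estimate, $u-u_0-u_1$ and its $x$-derivatives are $O(x^{-7/2})$. Moreover $u_x\to1/(2\theta)$, $uu_{xx}\to0$ and
$$4u_0^2u_1=\theta^{-2}\Big(\frac w{24}-\frac1{12}\Big)+o(1).$$
So (23) gives
$$F_{x\theta}=-u_0^2+o(1),\qquad F_{\theta\theta}=\tfrac43u_0^3+\theta^{-2}\Big(\frac w{24}-\frac1{12}\Big)+o(1).$$

The function $u_0$ solves $u_{0,\theta}+2u_0u_{0,x}=0$, and $F_0=O(x^4)$ at $x=0$. Therefore $F_{0,x\theta}=-u_0^2$ and $F_{0,\theta\theta}=\frac43u_0^3$. Differentiating the formula for $L_1$ gives
$$F_{1,x\theta}=o(1),\qquad F_{1,\theta\theta}=\theta^{-2}\Big(\frac w{24}-\frac1{12}\Big)+o(1).$$
Thus $G=F-F_0-F_1$ satisfies $G_{x\theta}\to0$ and $G_{\theta\theta}\to0$, locally uniformly in $\theta$. By (22), the first limit shows that $\alpha_1\theta^{-1/3}$ is constant. The second then shows that $\alpha_0$ is affine in $\theta$. So there are absolute constants $\gamma_0,\gamma_1,\gamma_2$ with
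$$\alpha_0(\varepsilon)+\alpha_1(\varepsilon)s=\gamma_0+\gamma_1\varepsilon^{1/2}s+\gamma_2\varepsilon^{3/2}\qquad(\varepsilon>0). \tag{24}$$

### C.3) Matching with Painlevé II

Let $\varepsilon$ be small, and put $S=\varepsilon^{-1/100}$ and $b=C_2\varepsilon^2S^2$. We claim that, for a large constant $C_2$,
$$\rho^0(x-b)<\rho(x)<\rho^0(x+b)\qquad(x\le3S). \tag{25}$$

By the homogeneity of (4), $\eta_g$ equals $s^{1-3g}$ times a smooth function of $\varepsilon^2s\in[0,\infty)$. Apply Proposition 7 with $N=100$, and let $f^0$ be $f$ at $\varepsilon=0$. On $[S,4S]$, both $\rho$ and $\rho^0$ equal $f^0+O(\varepsilon^2S^2)$, and $(f^0)'\ge1/4$. This proves (25) on $[2S,3S]$.

Inequality (25) also holds near $-\infty$, since both functions are asymptotic to $a^2$. In both regions it persists when $b$ is increased, because $\rho^0$ is increasing. For a sufficiently large shift it holds on all of $(-\infty,3S]$.

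If (25) failed, sliding would therefore give $b_*\ge b$ such that $\rho^0(\cdot+b_*)$ touches $\rho$ from above, or $\rho^0(\cdot-b_*)$ touches it from below, at a point $x<2S$.

The function $(\rho^0)''$ is bounded. Indeed, at $+\infty$ the equation gives $(\sqrt{\rho^0})''=O(s^{-3/2})$ and hence $(\sqrt{\rho^0})'=O(s^{-1/2})$, while at $-\infty$ all these functions decay. Together with Lemma 6, this gives at the contact point
$$\mathcal N_1[\rho](x)=x+O(\varepsilon^2),\qquad\mathcal N_1[\rho^0(\cdot\pm b_*)](x)=x\pm b_*+\varepsilon^2\rho(x)^2+O(\varepsilon^2).$$
By (8), $b_*\le C\varepsilon^2S^2$ with $C$ independent of $C_2$. This is a contradiction for large $C_2$, so (25) holds.

From (3), Lemma 6 and (25),
$$L(S)=-\int(S-r)_+\rho(r)\,dr+O(\varepsilon^2S)=\log F_2(-S)+O(\varepsilon^2S^4).$$

For each fixed $g$, we also have $L_g(S)=L_g(S)|_{\varepsilon=0}+O(\varepsilon^2S^4)$. For $g=0,1$ this follows from the explicit formulas. For $g\ge2$ write $L_g''=s^{1-3g}W_g(\varepsilon^2s)$. Smoothness of $W_g$ and the upper bound after (18) give $|W_g(y)-W_g(0)|\le C_gy(1+y)^{g-1}$. Integrating twice then gives an error $O(\varepsilon^2)$.

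Subtract (22) at $\varepsilon=0$ from (22) at $\varepsilon$, with $N=100$ and $r=S$. By (24),
$$\gamma_0+\gamma_1\varepsilon^{0.49}+\gamma_2\varepsilon^{1.5}=O(\varepsilon^{1.96}).$$
Hence $\gamma_0=\gamma_1=\gamma_2=0$, and $\alpha_0=\alpha_1=0$ at all times. This completes Theorem 2. ∎

## D) Details in deriving Eq. (7)

We have $n\asymp ps/\tau$, $n'=p/\tau$ and $\nu\le C\Lambda^2$. For large $s$, the function $\log\nu-\tau s$ therefore has derivative at most $C/s-\tau<0$, and it lies between $-\tau s$ and $-\tau s/2$. This proves the assertions about $s$ and $\Lambda$ in Theorem 3.

### D.1) An exact contour integral

The Laplace transform of $e^{\mathcal H(t)}$ is $u\mapsto e^{L(\tau^{-1}\log u)}$. By (22), it decays faster than any power of $|u|$ in the sector $|\arg u|\le3\pi/4$. So $\mathcal H(t)$ has a smooth density, and the inversion contour may be bent onto the boundary rays of this sector.

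Let $\mathcal C$ be the boundary of $\{\operatorname{Re}\omega>0,\ |\operatorname{Im}\omega|<3\pi/4\}$, oriented upward on its vertical side. Put $I_0=\mathbb P(\mathcal H(t)\le H)$ and $I_1=P(H,t)$. Substituting $u=e^{\tau s+\omega}$ in the inversion formula gives
$$I_j=e^{L(s)}\,\mathcal I_j[e^{\tilde E}],\qquad\mathcal I_j[\Psi]=\frac1{2\pi i}\int_{\mathcal C}(\nu e^\omega)^je^{\nu e^\omega-n\omega}\Psi(\omega)\,d\omega,$$
where $\tilde E(\omega)=L(s+\omega/\tau)-L(s)+n\omega$. Hankel's formula for $1/\Gamma$ gives
$$\mathcal I_j[\omega^k]=(-\partial_\mu)^k\frac{\nu^\mu}{\Gamma(\mu+1-j)}\bigg|_{\mu=n}. \tag{26}$$
In particular $\mathcal I_j[1]\asymp n^je^\nu\nu^{-1/2}$, uniformly for $n>0$.

On $\mathcal C$ we have $Y:=\nu(1-\operatorname{Re}e^\omega)\ge c\nu|\omega|^2(1+|\omega|)$, and $|e^{\nu e^\omega-n\omega}|\le e^{\nu-Y}$. Consequently, for $j=0,1$,
$$|\Psi|\le\delta\,\frac n\nu\,e^{Y/2}\ \text{ on }\mathcal C\quad\Longrightarrow\quad|\mathcal I_j[\Psi]|\le C\delta\,\mathcal I_j[1]. \tag{27}$$
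The factor $n/\nu$ is needed for the density when $n$ is small.

### D.2) Expanding the integrand

Let $E(\omega)=L^{[N]}(s+\omega/\tau)-L^{[N]}(s)+n\omega$, and let $T(\omega)=\sum_{k<4N}e_k\omega^k$.

For $\operatorname{Re}r\ge s/2$, (16) and (19) give
$$|L_0''(r)|\le Cp\big(1+|r-s|/s\big),\qquad\sum_{g=1}^N|L_g'(r)|\le Cps\Lambda^{-2}.$$
Since $\tau s\ge\pi\Lambda$ and $\sqrt\nu\le C\Lambda$, it follows that
$$|E(\omega)|\le\frac{Cn}{\nu\Lambda}\Big(1+\nu|\omega|^2\Big(1+\frac{|\omega|}{\tau s}\Big)\Big)\qquad(\operatorname{Re}\omega\ge-\tau s/2). \tag{28}$$
On $\mathcal C$, the bound on $\Delta_N'$ in (22) gives
$$|\tilde E-E|\le Cn|\omega|\delta_N\le\frac n{\nu\Lambda}(1+Y)(CN/\Lambda)^{2N}.$$
Thus $E$ and $\tilde E$ are both bounded on $\mathcal C$ by $Cn(1+Y)/(\nu\Lambda)$. For large $\Lambda$, (27) yields
$$\mathcal I_j[e^{\tilde E}]=\mathcal I_j[1]\big(1+O(1/\Lambda)\big),\qquad\big|\mathcal I_j[e^{\tilde E}-e^E]\big|\le(CN/\Lambda)^{2N}\,\mathcal I_j[1]. \tag{29}$$

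Put $R=(4N\Lambda/\nu)^{1/2}$. If $c\le1/4$, then $R\le\tau s/2$. By (28), $|e^E-1|\le C^Nn/\nu$ on $|\omega|\le R$. We claim that on $\mathcal C$
$$|e^E-T|\le\frac n\nu\,C^N(|\omega|/R)^{4N}e^{Y/4}.$$
For $|\omega|\le R/2$, this is Cauchy's estimate for the Taylor remainder. For $|\omega|>R/2$, bound $T-1$ by Cauchy's estimates for its coefficients, and use $|e^E-1|\le C(n/\nu)e^{Y/4}$.

Moreover,
$$(|\omega|/R)^{4N}\le\big(CY/(N\Lambda)\big)^{2N}\le(C/\Lambda)^{2N}e^{Y/4}.$$
So (27) gives $|\mathcal I_j[e^E-T]|\le(C/\Lambda)^{2N}\mathcal I_j[1]$. Combining this with (29),
$$I_j=e^{L(s)}\,\mathcal I_j[T]\,\big(1+O((CN/\Lambda)^{2N})\big).$$

For $c$ small and $N\le c\Lambda$, the right side of (5) is $O(w\Lambda^{-2})=O(\Lambda^{-3/2})$. We may therefore exponentiate (5) and replace $e^{L(s)}$ by $e^{L^{[N]}(s)}$, with relative error at most $w(CN/\Lambda)^{2N}$. Formula (26) evaluates $\mathcal I_j[T]$ and proves (7) for both $j=0$ and $j=1$.

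Finally, decrease $c$ so that $Cc\le1/e$, and take $N=\lfloor c\Lambda\rfloor$. The error is then at most $we^{-2N}\le e^{-c\Lambda}$ once $s_0$ is large. This completes Theorem 3. ∎
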